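# Semi-supervised Maximum Likelihood: A Short Proof of Consistency and Asymptotic Normality by Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cohen, Cozman, Sebe, Cirelo and Huang found the limit and the asymptotic distribution of maximum likelihood estimates computed from labeled and unlabeled data, allowing the model to be incorrect. Their proof is a reduction to White's theory of misspecified models. We give a direct proof that needs no uniform law of large numbers. The main difficulty is to average Hessians at a point that depends on the whole sample. By symmetry, this reduces to dominated convergence for a single sample.

**Keywords**

Semi-supervised learning, unlabeled data, incorrect models, asymptotic normality, exchangeability.

## I. Introduction

Labels are often costly, so classifiers are commonly trained on data in which only some samples carry one. The main theorem of Cohen et al. [1, Theorem 1] describes what maximum likelihood does with such data. The estimates converge to the maximizer of a weighted average of the supervised and unsupervised objectives, and they are asymptotically Normal around it. Under an incorrect model this maximizer can move with the proportion of labels, which explains how unlabeled data can harm a classifier.

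The proof in [1] adds a class value meaning "unlabeled" and invokes the theorems of White [2], which contain all of the asymptotic work. The usual proof of those theorems uses a uniform law of large numbers [3] twice, once for the log-likelihood and once for its Hessian [2, 4]. Dillon et al. [5] treat correct semi-supervised models directly, and also rely on a uniform law. The Hessian needs care because it is evaluated at a data-dependent point, where its terms are no longer independent. A recent machine-checked treatment isolates this obstacle and again resolves it by uniform convergence [6].

The most economical earlier route known to us combines Wald's consistency argument [7], Cramér's expansion of the score [8], and a lemma of Newey and McFadden [4, Lemma 4.3]. That lemma traps the estimate in a deterministic sequence of shrinking balls and bounds the oscillation of the Hessian over them.

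We keep the outline of Wald and Cramér and remove two pieces of work. First, the likelihood ignores the order of the samples, so the terms of the Hessian can be taken to be identically distributed even at the estimate. The triangle inequality then replaces the oscillation argument. Second, the expansion of the score itself shows that the score has mean zero, so this fact needs no separate proof.

The other devices are borrowed. The indicator form of the likelihood appears in [5], and the use of a countable family of balls in Wald's argument appears in [9]. Reducing an empirical average to one term by symmetry is familiar from work on algorithmic stability [10].

Section II proves the theorem and then examines its hypotheses. Section III compares the proof with earlier ones.

## II. Maximum likelihood with labeled and unlabeled samples

Let $(C_i,\mathbf X_i)$, $i\ge1$, be independent samples from $p(C,\mathbf X)$. The class $C_i$ is revealed when $R_i=1$, where the $R_i$ are Bernoulli variables with mean $\lambda\in[0,1]$, independent of each other and of the samples. The model $p(C,\mathbf X|\theta)$, $\theta\in\Theta\subset\mathbb R^d$, need not contain the true distribution. All expectations refer to the true distribution. Put

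$$
\ell_i(\theta)=R_i\log p(C_i,\mathbf X_i|\theta)+(1-R_i)\log p(\mathbf X_i|\theta),
\qquad
L_N(\theta)=\frac1N\sum_{i=1}^N\ell_i(\theta).
$$

Up to a term free of $\theta$, the log-likelihood is $NL_N$. A *maximum likelihood estimate* $\hat\theta_N$ is any measurable function of the first $N$ records that maximizes $L_N$ over $\Theta$.

For $Y=(C,\mathbf X)$ and $Y=\mathbf X$, write

$$
A_Y(\theta)=E[\nabla^2\log p(Y|\theta)],\qquad
B_Y(\theta)=E[\nabla\log p(Y|\theta)\,\nabla\log p(Y|\theta)^T],
$$

and define

$$
\begin{aligned}
M_\lambda(\theta)&=\lambda E[\log p(C,\mathbf X|\theta)]+(1-\lambda)E[\log p(\mathbf X|\theta)],\\
A_\lambda(\theta)&=\lambda A_{(C,\mathbf X)}(\theta)+(1-\lambda)A_{\mathbf X}(\theta),\\
B_\lambda(\theta)&=\lambda B_{(C,\mathbf X)}(\theta)+(1-\lambda)B_{\mathbf X}(\theta).
\end{aligned}\tag{1}
$$

Call a function of the data and $\theta$ *dominated* if its norm is bounded by an integrable function of the data alone. Of the regularity conditions that [1] adopts from [2], we need the following. The first two apply to both choices of $Y$.

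- **(R1)** $\Theta$ is compact, and $\log p(Y|\theta)$ is measurable in $Y$, continuous in $\theta$, and dominated.
- **(R2)** On the interior of $\Theta$, $\log p(Y|\theta)$ is twice continuously differentiable in $\theta$. Its second derivatives and the pairwise products of its first derivatives are dominated.
- **(R3)** $M_\lambda$ has a unique maximizer $\theta^*$, which is interior to $\Theta$.
- **(R4)** $A_\lambda(\theta^*)$ is invertible.

The covariance formula in [1] presupposes (R4). White derives it from a rank condition, and Section II-A covers that form of the hypothesis as well. Conditions (R3) and (R4) concern the semi-supervised limit, the point at which [1] applies White's theorems. Section II-C shows that it is not enough to impose them at the supervised and unsupervised limits. We need no further identifiability assumption, and $B_\lambda$ may be singular.

The probabilistic tools are dominated convergence, the ordinary strong law of large numbers, the central limit theorem, and Slutsky's lemma. We use the last in this form: if $V_N\Rightarrow V$, if matrices $G_N$ converge in probability to a constant invertible $G$, and if $G_NW_N=V_N$ with probability tending to one, then $W_N\Rightarrow G^{-1}V$. Here $\Rightarrow$ denotes convergence in distribution.

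*Theorem 1 (Cohen et al. [1]):* Under (R1)–(R4), $\hat\theta_N$ converges almost surely to $\theta^*=\arg\max_\theta M_\lambda(\theta)$, and

$$
\sqrt N(\hat\theta_N-\theta^*)\Rightarrow\mathcal N(0,\,A^{-1}BA^{-1}),
$$

where $A=A_\lambda(\theta^*)$ and $B=B_\lambda(\theta^*)$. □

*Proof.* Conditioning on $R_1$ gives

$$
E[\ell_1(\theta)]=M_\lambda(\theta),\qquad
E[\nabla^2\ell_1(\theta^*)]=A,\qquad
E[\nabla\ell_1(\theta^*)\nabla\ell_1(\theta^*)^T]=B. \tag{2}
$$

*Step 1: the limit.* Consider the countably many nonempty sets $U$ obtained by intersecting $\Theta$ with an open ball of rational center and radius. Call $U$ *poor* if $E[\sup_U\ell_1]<M_\lambda(\theta^*)$. Every $\theta\ne\theta^*$ lies in a poor set, because $E[\sup_U\ell_1]\to M_\lambda(\theta)$ by dominated convergence as $U$ shrinks to $\theta$. By the strong law, almost surely each poor $U$ satisfies

$$
\sup_U L_N\le\frac1N\sum_{i=1}^N\sup_U\ell_i<L_N(\theta^*)
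\quad\text{for all large }N.
$$

On this event, any sequence of maximizers visits each poor set finitely often. Its only cluster point in the compact set $\Theta$ is therefore $\theta^*$, so it converges to $\theta^*$.

*Step 2: symmetry.* The function $L_N$ ignores the order of the records, but a rule for breaking ties might not. We therefore shuffle the $N$ records uniformly at random before computing $\hat\theta_N$. This leaves the distribution of $\hat\theta_N$ unchanged, and Step 1 still applies. The pairs $(\ell_i,\hat\theta_N)$, $i\le N$, now all have the same distribution.

Fix a closed ball $K$ centered at $\theta^*$ in the interior of $\Theta$. Define

$$
H_i(\theta)=\int_0^1\nabla^2\ell_i\big(\theta^*+t(\theta-\theta^*)\big)\,dt\quad\text{for }\theta\in K,
$$

and $H_i(\theta)=0$ elsewhere.¹ By (R2), $H_i$ is dominated and continuous at $\theta^*$. Let $G_N=\frac1N\sum_iH_i(\hat\theta_N)$. The triangle inequality and symmetry give

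$$
E\Big\|G_N-\frac1N\sum_{i=1}^NH_i(\theta^*)\Big\|
\;\le\;E\big\|H_1(\hat\theta_N)-H_1(\theta^*)\big\|. \tag{3}
$$

The right side tends to zero by Step 1 and dominated convergence. The matrices $H_i(\theta^*)=\nabla^2\ell_i(\theta^*)$ are i.i.d. with mean $A$, so $G_N\to A$ in probability.

*Step 3: the distribution.* With probability tending to one, $\hat\theta_N\in K$. In that case $\nabla L_N(\hat\theta_N)=0$, and the fundamental theorem of calculus gives

$$
G_N(\hat\theta_N-\theta^*)=-\frac1N\sum_{i=1}^N\nabla\ell_i(\theta^*). \tag{4}
$$

The left side tends to zero in probability, while the right side tends to $-E[\nabla\ell_1(\theta^*)]$. Hence this mean is zero. By (2) and the central limit theorem, $\sqrt N$ times the right side converges in distribution to $\mathcal N(0,B)$. Since $A$ is symmetric, Slutsky's lemma yields $\sqrt N(\hat\theta_N-\theta^*)\Rightarrow\mathcal N(0,A^{-1}BA^{-1})$. □

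¹ The Hessian of $\ell_i$ is measurable in the data and continuous in $\theta$, so it and $H_i$ are jointly measurable. The suprema in Step 1 are measurable because they can be taken over countable dense subsets.

The rest of this section relates (R3) and (R4) to the other ways of reading the hypotheses of [1].

### A. Rank is constant

In place of invertibility, White assumes that the expected Hessian has constant rank near $\theta^*$. He deduces invertibility in [2, Theorem 3.1]. We include a proof so that nothing depends on that result.

*Proposition 1:* If (R1)–(R3) hold and $A_\lambda(\theta)$ has constant rank $r$ near $\theta^*$, then $A_\lambda(\theta^*)$ is negative definite. In particular, (R4) holds. □

*Proof.* By (R2) and dominated convergence, $M_\lambda$ is twice continuously differentiable near $\theta^*$, with Hessian $A_\lambda$. At the interior maximizer $\theta^*$, its gradient vanishes and its Hessian is negative semidefinite.

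By the rank theorem [11, Theorem 9.32], the nonempty level sets of a $C^1$ map of constant rank $r$ on an open subset of $\mathbb R^d$ are $C^1$ manifolds of dimension $d-r$. If $r<d$, then $\nabla M_\lambda$ vanishes along a nonconstant $C^1$ curve through $\theta^*$. Thus $M_\lambda$ is constant on that curve, contradicting (R3). So $r=d$. □

### B. Supervised and unsupervised limits agree

Suppose White's conditions are imposed only for $\lambda=1$ and $\lambda=0$, with maximizers $\theta_l^*$ and $\theta_u^*$. Suppose also that $\theta_l^*=\theta_u^*$, as happens for a correct and identifiable model. This point is then the unique maximizer of every $M_\lambda$. Both $A_1$ and $A_0$ are negative definite there by Proposition 1, and so is their convex combination $A_\lambda$. Thus (R3) and (R4) hold, and Theorem 1 applies for every $\lambda$.

### C. Supervised and unsupervised limits differ

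When $\theta_l^*\ne\theta_u^*$, conditions at these two points do not control $\theta^*$, and the Normal limit can fail. The hypotheses of [1] must therefore be read at $\theta^*$, as we have done.

*Example 1:* Let $X\sim\mathcal N(0,1)$, and let $C$ be an independent fair coin. On $\Theta=[-1,3]$, define

$$
q(\theta)=(\theta+1)^2\big((\theta-2)^2+\tfrac19\big),\qquad
g(\theta)=q(\theta)-\theta^2+10\ge1.
$$

The model takes $X\sim\mathcal N(\theta,1)$ and an independent class with probabilities $\frac12\big(1\pm\sqrt{1-e^{-2g(\theta)}}\big)$. Its densities are positive and smooth with Gaussian tails, so White's smoothness and domination conditions hold. The marginal of $X$ is identifiable, and $B_\lambda\ge\operatorname{Var}(X)=1$. Since $E[\log p(C|\theta)]=-g(\theta)-\log2$, we have, up to additive constants,

$$
M_0=-\theta^2/2,\qquad M_{1/2}=-q/2,\qquad M_1=-h,\quad\text{where } h=q-\theta^2/2.
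$$

The maximizer of $M_0$ is unique and interior, with nonzero second derivative. The same holds for $M_1$. Indeed, the cubic $h'$ has signs $-,+,-,+$ at $-2,-1,2,3$, so it has one simple root in each gap. The minimum of $h$ on $\Theta$ is therefore at $-1$ or at the root in $(2,3)$, and $h(2)=-1<-\frac12=h(-1)$ rules out $-1$.

For $\lambda=1/2$, the unique maximizer is the endpoint $\theta^*=-1$, where $A_{1/2}=-82/9$. The covariance formula gives a positive variance. Yet $\hat\theta_N\ge\theta^*$ always, so the stated Normal limit is impossible. □

## III. Summary and Discussion

The proof printed in [1] is brief because it cites [2]. Table I compares the work that a complete proof requires.

**TABLE I.** Ingredients of three complete proofs.

| Task | Uniform route [2, 3] | Local route [7], [4, Lemma 4.3] | This paper |
|---|---|---|---|
| Consistency | Uniform law, then a lemma on maximizers | Wald's argument | Wald's argument |
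| Hessian at a random point | A second use of the uniform law | Shrinking balls that trap the estimate, and oscillation bounds over them | Inequality (3) |
| Score has mean zero | Differentiation under the expectation | Differentiation under the expectation | Read off from (4) |

If invertibility is replaced by the rank condition, each of the three routes also needs Proposition 1. That is the only place where we differentiate under an expectation.

The paper makes three points:

1. Theorem 1 of [1] has a short proof from the ordinary limit theorems. It gives almost sure convergence, allows any rule for breaking ties, and assumes neither concavity nor third derivatives.
2. The simplification lies in inequality (3) and in using identity (4) twice, first to center the score and then to obtain the limit law. We know of no earlier proof that proceeds this way, although both observations are elementary. Step 1 and identity (4) themselves are classical.
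3. The conditions on the maximizer belong at the semi-supervised limit. They follow from the supervised and unsupervised conditions when those two limits agree, and they can fail otherwise.
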